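# Minimax Rates for Nonparametric Instrumental Variables Models With Nested Unknown Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric instrumental variables (IV) regression when the structural function is a composition, of any fixed depth, of unknown Hölder functions of smoothness greater than one. In ordinary regression such a function can be estimated at the rate of its hardest component. We show that this fails in ill-posed problems, because the roughness of an outer component combines with the dimension of an inner one. For every known design satisfying a polynomial link condition, we determine the minimax $L^2$ rate up to logarithmic factors. For unknown designs satisfying the link condition on a scale of Sobolev spaces, a second term appears, which depends on the number of instruments. A multiscale minimum distance estimator attains the resulting rate up to logarithmic factors. We prove this rate optimal when the degree of ill-posedness exceeds half the number of regressors and there are at least as many instruments as regressors. The lower bounds require a composition without bottlenecks and sufficiently large model constants. The same exponent holds for quantile IV regression, up to an arbitrarily small loss, under a quantitative identification condition, if the outcome density is sufficiently smooth and each component's smoothness exceeds the degree of ill-posedness.

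KEYWORDS: Ill-posed inverse, composition of functions, minimax rate, metric entropy, minimum distance, many instruments, quantile IV.

JEL Classification: C13, C14, C26.

## 1 Introduction

Consider the conditional moment restriction

$$E[Y-h_0(W)\mid X]=0, \tag{1}$$

with endogenous regressors $W\in[0,1]^d$ and instruments $X\in[0,1]^{d_x}$. The function $h_0$ is assembled from unknown functions $F_1,\dots,F_q$, some of which are evaluated at the values of others. Component $F_\ell$ has $d_\ell$ arguments and Hölder smoothness $\alpha_\ell>1$. Examples include additive models with or without an unknown link, weakly separable technologies such as $F_3(F_1(w_1,w_2),F_2(w_3,w_4))$, and the hierarchical classes used in the theory of deep neural networks.

The framework of Chen and Pouzo (2012) (henceforth CP) allows unknown functions to depend on one another, and CP obtain a univariate-type rate for an additive model. This raises a general question: how much does a nested structure reduce the difficulty of an IV problem?

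Without endogeneity the answer is known. The optimal rate is the slowest of the rates $n^{-\alpha_\ell/(2\alpha_\ell+d_\ell)}$; see Stone (1985), Horowitz and Mammen (2007), Schmidt-Hieber (2020) and Kohler and Langer (2021). With a single component and ill-posedness of degree $\varsigma$, the rate is $n^{-\alpha/(2\alpha+2\varsigma+d)}$; see Hall and Horowitz (2005) and Chen and Reiss (2011). The natural conjecture for (1) is therefore $n^{-r_0}$, with

$$r_0=\min_\ell\frac{\alpha_\ell}{2\alpha_\ell+2\varsigma+d_\ell}.$$

This conjecture is false, and we find the correct exponent. Write $\ell'\prec\ell$ if the value of $F_{\ell'}$ enters $F_\ell$, directly or through other components. Define

$$D_\ell=\max\Big\{d_\ell,\ \max_{\ell'\prec\ell}\frac{d_{\ell'}}{\alpha_{\ell'}}\Big\}, \tag{2}$$

$$r_1=\min_\ell\frac{\alpha_\ell}{2\alpha_\ell+2\varsigma+D_\ell},\qquad r_2=\min_\ell\frac{2\alpha_\ell}{2\alpha_\ell+4\varsigma+D_\ell+d_x},\qquad r=\min\{r_1,r_2\}. \tag{3}$$

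We prove three results. In each, the lower bound assumes that the composition has no bottleneck and that the model constants are large enough.

1. For every known law of $(W,X)$ satisfying the link condition, the minimax rate is $n^{-r_1}$ up to logarithmic factors (Theorem 4.1). The exponent $r_1$ can be arbitrarily close to $r_0/2$.
2. If that law is unknown and satisfies the link condition on a Sobolev scale with $\varsigma>0$, the rate $n^{-r}$ is attainable up to logarithmic factors. It is optimal when $\varsigma>d/2$ and $d_x\ge d$ (Theorem 4.2).
3. For quantile IV with $d/2<\varsigma<\min_\ell\alpha_\ell$, a sufficiently smooth outcome density and quantitative identification, the second result holds with an arbitrarily small loss in the exponent (Proposition 5.1).

The source of (2) is easy to describe. Let an outer component oscillate at frequency $\mu$ with amplitude $\mu^{-\alpha_\ell}$. A change of size $1/\mu$ in an inner component then shifts the phase by a constant, and the inner component can make $\mu^{d_{\ell'}/\alpha_{\ell'}}$ such changes independently. Composition moves all these parameters up to frequency $\mu$, where the instruments are weak. Our main technical result, Theorem 3.1, shows that nothing worse happens at any depth.

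Several papers treat related classes in ill-posed problems. Klemelä and Mammen (2010) analyze empirical risk minimization with a known operator, including additive models. Dikkala, Lewis, Mackey and Syrgkanis (2020) bound the weak-metric error for general classes. Abraham and Deo (2023) obtain upper bounds for compositional parameters in nonlinear inverse problems through stability estimates. Kim, Meunier, Gretton, Suzuki and Li (2025) prove that deep feature IV is optimal over Besov balls. Hoffmann and Reiss (2008) treat a noisy operator, and Meunier, Li, Christensen and Gretton (2024) study how large the first-stage sample should be. The nested IV model of Meza and Singh (2021) is a sequence of linear equations, a different problem. To our knowledge, matching bounds for general compositions have not been obtained for model (1), even with a known operator. The closest precedent for (2) is Juditsky, Lepski and Tsybakov (2009), where two layers interact in the sup-norm rate for direct observations.

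The proofs borrow several ideas. The frequency decomposition of a composition is in the spirit of Bony (1981) and Alinhac (1986). The least favorable functions are warped oscillations of the kind studied by Demanet and Ying (2007). The estimator combines the pairwise construction of Yatracos (1985), median-of-means averages (Nemirovsky and Yudin, 1983) and split-sample instruments (Angrist and Krueger, 1995). The term $r_2$ is a many weak instruments effect, as in Chao and Swanson (2005). Its lower bound uses mixtures over cells, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

Section 2 defines the model and the estimator. Section 3 states the entropy bound and Section 4 the minimax rates. Section 5 treats quantile IV, and Section 6 concludes. Two lemmas are stated in the appendix, and all proofs follow the references.

**Notation.** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ with Lebesgue measure, and $|\cdot|$ is the Euclidean norm. On each cube we fix an orthonormal boundary-adapted wavelet basis of high regularity. We write $\Delta_j$, $j\ge0$, for the projection on its $j$th block, and $\|u\|_{H^s}^2=\sum_j2^{2js}\|\Delta_ju\|^2$. Constants $c,C$ depend only on the fixed parameters of the model and may change from line to line. A maximum over an empty set is zero.

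## 2 Multiscale Minimum Distance Estimation

### 2.1 The model

Fix a directed acyclic graph whose sources are the coordinates $w_1,\dots,w_d$ and whose other vertices are the nodes $1,\dots,q$. Node $\ell$ has $d_\ell\ge1$ parents, and every node leads to node $q$. Given functions $F_\ell:\mathbb R^{d_\ell}\to\mathbb R$, the value of node $\ell$ is

$$h_\ell(w)=F_\ell(G_\ell(w)),$$

where $G_\ell(w)$ lists the values of its parents. For $M\ge1$ the parameter space is

$$\mathcal H=\{h_q:\ \|F_\ell\|_{C^{\alpha_\ell}}\le M\text{ for all }\ell\}.$$

The norm of $C^\alpha$ bounds the derivatives up to order $\lceil\alpha\rceil-1$, and the Hölder constants of order $\alpha-\lceil\alpha\rceil+1$ of the highest ones. The target is $h_0\in\mathcal H$; its components need not be identified.

**Assumption 2.1 (smoothness).** $\underline\alpha\equiv\min_\ell\alpha_\ell>1$.

**Assumption 2.2 (no bottleneck).** For each $\ell$ there are $d_\ell$ directed paths from distinct coordinates to $\ell$ that share no vertex other than $\ell$.

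Assumption 2.2 is used only for lower bounds. It holds for every tree with distinct leaves, and it plays the role of the dimension restriction in the lower bound of Schmidt-Hieber (2020).

Let $\overline\alpha=\max_\ell\alpha_\ell$ and fix an integer

$$S>\frac{\underline\alpha(\overline\alpha-1)}{\underline\alpha-1}. \tag{4}$$

Then $S>\overline\alpha$. Define $Tu(x)=f_X(x)E[u(W)\mid X=x]$, so that $E[g(X)u(W)]=\langle g,Tu\rangle$. Fix $C_0\ge4$ and $\varsigma\ge0$.

**Assumption 2.3 (data).** (i) The $n$ observations of $Z=(Y,W,X)$ are i.i.d., and the densities $f_W$, $f_X$ lie in $[1/C_0,C_0]$; (ii) $E[Y^2\mid X]\le C_0$.

**Assumption 2.4 (link condition).** (i) $C_0^{-1}\|u\|_{H^{-\varsigma}}\le\|Tu\|\le C_0\|u\|_{H^{-\varsigma}}$ for all $u\in L^2$; (ii) $T$ has a linear left inverse $T^-$, and for $0\le s\le S+\varsigma$,

$$\|Tu\|_{H^s}\le C_0\|u\|_{H^{s-\varsigma}},\qquad \|T^-g\|_{H^{s-\varsigma}}\le C_0\|g\|_{H^s}.$$

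Part (i) is the mildly ill-posed link condition of CP, imposed here on all functions of $W$. It holds, for instance, when $W$ is uniform and $X=W/2+V$ modulo one, with $V$ independent of $W$ and having Fourier coefficients of exact order $(1+|k|)^{-\varsigma}$. Part (ii) implies part (i). It says that $T$ adds exactly $\varsigma$ derivatives across a range of Sobolev spaces, and it is needed only when $T$ is unknown.

### 2.2 The estimator

For $\mu\ge1$ define the Hilbert norm

$$\|u\|_{(\mu)}^2=\sum_j\frac{\|\Delta_ju\|^2}{(2^j/\mu)^{2\varsigma}+(\mu/2^j)^{2S}}.$$

It measures $u$ near frequency $\mu$, and satisfies

$$\|u\|_{(\mu)}\le\min\{\|u\|,\ \mu^{\varsigma}\|u\|_{H^{-\varsigma}},\ \mu^{-S}\|u\|_{H^S}\},\qquad \|\Delta_ju\|^2\le2\|u\|^2_{(2^j)}. \tag{5}$$

Let $L=\log n$ and $\rho(Z,h)=Y-h(W)$. Split the data into $2\lceil\log_2n\rceil+1$ subsamples of size $n_1\asymp n/L$. On a subsample, $E_{n_1}$ denotes the average, and $\widehat E_K$ denotes the median of the averages over $K$ disjoint groups of size $\lfloor n_1/K\rfloor$.

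Choose a terminal radius $R_n\ge n^{-1/2}$. Start with $\tilde h=0$ and $R=M$. While $R\ge R_n$, carry out the following stage on two fresh subsamples.

1. Put $\epsilon=R/L^2$ and $\mathcal H_R=\{h\in\mathcal H:\|h-\tilde h\|\le R\}$. Stop if this set is empty. For each $\mu=2^j$ in $[1,\epsilon^{-1/\underline\alpha}]$, let $\mathcal N_\mu\subset\mathcal H_R$ be a smallest $\epsilon$-net of $\mathcal H_R$ in $\|\cdot\|_{(\mu)}$. Put $K=1+\lceil2\log_2|\mathcal N_\mu|\rceil$.
2. For each difference $v$ of two points of $\mathcal N_\mu$, form the instrument $g_v$ defined below, using the first subsample.
3. On the second subsample compute
$$\hat h_\mu\in\arg\min_{h\in\mathcal N_\mu}\ \max_{h'\in\mathcal N_\mu}\ \widehat E_K\big[g_{h'-h}(X)\,\rho(Z,h)\big].$$
4. Replace $\tilde h$ by $\sum_j\Delta_j\hat h_{2^j}$ and $R$ by $R/2$.

The estimator $\hat h_n$ is the final $\tilde h$. The centers take finitely many values, so measurability is not an issue.

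If $T$ is known, $g_v$ is the minimum norm solution of

$$\langle g_v,Tu\rangle=\langle v,u\rangle_{(\mu)}\quad\text{for all }u\in L^2. \tag{6}$$

By (5), Assumption 2.4(i) and the Riesz theorem, it exists and $\|g_v\|\le C_0\mu^\varsigma\|v\|$.

If $T$ is unknown and $\varsigma>0$, let $\bar j$ be the least integer with $2^{\bar j}\ge L^{1/\varsigma}\mu$, and set

$$g_v=\mu^{2\varsigma}\sum_{j\le\bar j}\omega_j\sum_{\psi\in\text{block }j}E_{n_1}[v(W)\psi(X)]\,\psi,\qquad \omega_j=\frac1{1+(\mu/2^j)^{2(S+\varsigma)}}. \tag{7}$$

## 3 Metric Entropy at a Given Frequency

For $a\ge0$ let

$$\Lambda(a)=\max_\ell\frac{a+D_\ell}{\alpha_\ell},\qquad\text{so that}\qquad r_1=\frac1{2+\Lambda(2\varsigma)},\quad r_2=\frac2{2+\Lambda(4\varsigma+d_x)}.$$

**Theorem 3.1.** *Let Assumption 2.1 hold and $\mu\ge1$.*

*(1) $\|h\|_{(\mu)}\le C\mu^{-\underline\alpha}$ for all $h\in\mathcal H$.*

*(2) For $a\ge0$ and $0<\epsilon\le\mu^{-\underline\alpha}$, the class $\mathcal H$ can be partitioned into at most*

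$$\exp\{C\mu^{-a}\epsilon^{-\Lambda(a)}\}$$

*sets of $\|\cdot\|_{(\mu)}$-diameter at most $\epsilon$. Here $C$ may depend on $a$.*

The case $a=0$ is the familiar entropy bound for compositions. The new element is the factor $\mu^{-a}$. At frequency $\mu$ the variance is inflated by $\mu^{2\varsigma}$, and the choice $a=2\varsigma$ cancels this inflation.

## 4 Minimax Convergence Rates

For a set $\mathcal P$ of distributions and an exponent $t$, consider the statements

$$\sup_{P\in\mathcal P}P\big(\|\hat h_n-h_0\|>n^{-t}(\log n)^{C}\big)\to0, \tag{U}$$

$$\liminf_{n\to\infty}\ \inf_{\tilde h_n}\ \sup_{P\in\mathcal P}P\big(\|\tilde h_n-h_0\|\ge c\,n^{-t}\big)\ge\tfrac18, \tag{L}$$

for some $C<\infty$ and $c>0$. In (U) the terminal radius is $R_n=n^{-t}(\log n)^C$. In (L) the infimum is over all estimators.

### 4.1 Known design

**Theorem 4.1.** *Let Assumption 2.1 hold. Fix any law of $(W,X)$ satisfying Assumptions 2.3(i) and 2.4(i). Let $\mathcal P$ consist of all distributions with this design that satisfy Assumption 2.3(ii), and (1) for some $h_0\in\mathcal H$.*

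*(1) The estimator with instruments (6) satisfies (U) with $t=r_1$.*

*(2) If Assumption 2.2 holds and $M$ is large enough, then (L) holds with $t=r_1$.*

For $\varsigma=0$ we have $r_1=r_0$, since $d_{\ell'}/(\alpha_{\ell'}\alpha_\ell)<d_{\ell'}/\alpha_{\ell'}$. This explains why the interaction between layers is absent from $L^2$ rates in ordinary regression.

**Two-layer example.** Let $h_0=F_2\circ F_1$, where $F_1$ has $d$ arguments and $F_2$ has one. Then

$$r_1=\min\Big\{\frac{\alpha_1}{2\alpha_1+2\varsigma+d},\ \frac{\alpha_2}{2\alpha_2+2\varsigma+1},\ \frac{\alpha_2}{2\alpha_2+2\varsigma+d/\alpha_1}\Big\}.$$

Thus $r_1<r_0$ if and only if $\alpha_1<d$ and $2\varsigma(\alpha_1-\alpha_2)>d(\alpha_2-1)$. For $(d,\alpha_1,\alpha_2,\varsigma)=(6,3,2,4)$, the components alone have exponents $3/20$ and $2/13$, while $r_1=1/7$. If $d=2\varsigma\alpha_1$, $\alpha_2\downarrow1$ and $\alpha_1,\varsigma\to\infty$, then $r_1/r_0\to1/2$.

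### 4.2 Unknown design

**Theorem 4.2.** *Let Assumption 2.1 hold and $\varsigma>0$. Let $\mathcal P$ consist of all distributions that satisfy Assumptions 2.3 and 2.4(ii), and (1) for some $h_0\in\mathcal H$.*

*(1) The estimator with instruments (7) satisfies (U) with $t=r$.*

*(2) If Assumption 2.2 holds, $\varsigma>d/2$, $d_x\ge d$, and $M$ and $C_0$ are large enough, then (L) holds with $t=r$.*

Under the link condition, the squared Hilbert–Schmidt norm of $T$ is of order $\sum_j2^{j(d-2\varsigma)}$. Hence $\varsigma>d/2$ holds exactly when $(W,X)$ has a square integrable density, a common assumption in this literature. For $\varsigma\le d/2$ and nonempty $\mathcal P$, the lower bound of Theorem 4.1 still applies, and it matches when $r_1\le r_2$. We do not settle the case $\varsigma\le d/2$ with $r_2<r_1$.

### 4.3 Further discussion

**Remark 4.1 (additive models).** For upper bounds, a known sum can be treated as a node of very large smoothness, which does not affect $r_1$ or $r$. The lower bound construction passes through a sum by setting the other summands to zero. So for $\sum_lF_l(w_l)$ and $F_0(\sum_lF_l(w_l))$, with least smoothness $\alpha>1$, Theorem 4.2 gives

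$$r=\min\Big\{\frac\alpha{2\alpha+2\varsigma+1},\ \frac{2\alpha}{2\alpha+4\varsigma+1+d_x}\Big\}.$$

**Remark 4.2 (modulus of continuity).** CP bound the error by evaluating a modulus of continuity at the rate in the weak metric $\|T\cdot\|$. Applied to $\mathcal H$ with worst-case bounds, this loses a power of $n$ in general. By Lemma A.1, the modulus at $\delta$ is at least $c\delta^{\underline\alpha/(\underline\alpha+\varsigma)}$. The proof of Theorem 4.1(2), with (13) at $s=-\varsigma$ in place of Bessel's inequality, shows that the weak rate has exponent at most $\min_\ell(\alpha_\ell+\varsigma)/(2\alpha_\ell+2\varsigma+D_\ell)$. In the numerical example above, the product of the two exponents is $7/60<1/7$.

## 5 Application to Nested Quantile IV Regression

Let $\gamma\in(0,1)$ and consider

$$\Pr(Y\le h_0(W)\mid X)=\gamma,\qquad h_0\in\mathcal H. \tag{8}$$

Now set $\rho(Z,h)=\gamma-1\{Y\le h(W)\}$ and

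$$m(h)(x)=f_X(x)E[\rho(Z,h)\mid X=x],\qquad Tu(x)=\int f_{YWX}(h_0(w),w,x)\,u(w)\,dw.$$

**Condition 5.1.** (i) Assumption 2.3(i) holds, and this $T$ satisfies Assumption 2.4(ii); (ii) $f_{YWX}$ and its first $p\ge1$ derivatives in $y$ are bounded by $C_0$; (iii) $\|m(h)\|_{H^{-1}}\ge C_0^{-1}\min\{1,\|h-h_0\|\}^{C_0}$ for all $h\in\mathcal H$.

Part (iii) is a uniform form of identification, used only to start the iteration. Given (i), (ii) and $\varsigma<\underline\alpha$, every distribution that identifies $h_0$ in $\mathcal H$ satisfies (iii) with some constant. This is shown at the end of the proof.

**Proposition 5.1.** *Let Assumption 2.1 hold and $d/2<\varsigma<\underline\alpha$. Let $\mathcal P$ consist of all distributions satisfying (8) and Condition 5.1.*

*(1) There is an estimator with $\sup_{P\in\mathcal P}P(\|\hat h_n-h_0\|>n^{-r+2/p})\to0$.*

*(2) If Assumption 2.2 holds, $d_x\ge d$, and $M$ and then $C_0$ are large enough, then (L) holds with $t=r$.*

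The restriction $\underline\alpha>\varsigma$ parallels the one in Horowitz and Lee (2007). The interaction between layers occurs within this range, for example at $(d,\alpha_1,\alpha_2,\varsigma)=(2,1.5,1.2,1.1)$.

## 6 Conclusion

Under endogeneity, the difficulty of a nested model cannot be read off its components one at a time. Each component inherits the effective dimension (2) from the components inside it. An unknown first stage adds a cost that depends on the number of instruments. Formula (3) accounts for both effects.

The estimator uses the graph, the smoothness indices, $M$ and $\varsigma$, and it searches over large nets. Adaptation, efficient computation, the exact logarithmic factors, and components of smoothness at most one are not treated.

## A Lemmas for Convergence Rates

Fix an integer $N\ge S+\varsigma$.

**Lemma A.1.** *Let Assumptions 2.1 and 2.2 hold, let $M$ be large enough, and fix a node $\ell$. For all large $\mu$ there are $k\asymp\mu^{D_\ell}$, $\delta\asymp\mu^{-\alpha_\ell}k^{-1/2}$, a function $h^\circ$ with $|h^\circ|\le1$, and orthonormal functions $\phi_1,\dots,\phi_k$ such that:*

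*(1) $h_\theta\equiv h^\circ+\delta\sum_i\theta_i\phi_i\in\mathcal H$ for all $\theta\in\{0,1\}^k$;*

*(2) the $\phi_i$ have integral zero and disjoint supports of volume at most $1/k$, and $|\phi_i|\le C\sqrt k$;*

*(3) $\|\sum_ic_i\phi_i\|_{H^s}\le C\mu^s|c|$ for all $c\in\mathbb R^k$ and $|s|\le N$.*

**Lemma A.2.** *Let Assumption 2.3(i) hold and $1\le K\le n_1$. Take maxima over a set of at most $2^K$ functions $\phi(Z)$ with $E\phi^2\le\sigma^2$.*

*(1) $E\max|\widehat E_K\phi-E\phi|\le12\sigma\sqrt{K/n_1}$.*

*(2) If $|\phi|\le b$, then $E\max|(E_{n_1}-E)\phi|\le C(\sigma\sqrt{K/n_1}+bK/n_1)$.*

*(3) If $|\phi|\le b$ and $\Psi(X)$ lists the $J$ wavelets in blocks $0,\dots,\bar j$, then*

$$E\max|(E_{n_1}-E)\phi\Psi|\le C\Big(\sigma\sqrt{J/n_1}+b\sqrt{K/n_1}+b\sqrt{JK\log(2J)}/n_1\Big).$$

## References

Abraham, K. and N. Deo (2023). Deep Gaussian Process Priors for Bayesian Inference in Nonlinear Inverse Problems. arXiv:2312.14294.

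Alinhac, S. (1986). Paracomposition et opérateurs paradifférentiels. *Communications in Partial Differential Equations* **11**.

Angrist, J. and A. Krueger (1995). Split-Sample Instrumental Variables Estimates of the Return to Schooling. *Journal of Business and Economic Statistics* **13**.

Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Annales Scientifiques de l'École Normale Supérieure* **14**.

Chao, J. and N. Swanson (2005). Consistent Estimation with a Large Number of Weak Instruments. *Econometrica* **73**.

Chen, X. and D. Pouzo (2012). Estimation of Nonparametric Conditional Moment Models With Possibly Nonsmooth Generalized Residuals. *Econometrica* **80**. Cowles Foundation Discussion Paper 1650RR.

Chen, X. and M. Reiss (2011). On Rate Optimality for Ill-Posed Inverse Problems in Econometrics. *Econometric Theory* **27**.

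Cohen, A., I. Daubechies and P. Vial (1993). Wavelets on the Interval and Fast Wavelet Transforms. *Applied and Computational Harmonic Analysis* **1**.

Demanet, L. and L. Ying (2007). Wave Atoms and Sparsity of Oscillatory Patterns. *Applied and Computational Harmonic Analysis* **23**.

Dikkala, N., G. Lewis, L. Mackey and V. Syrgkanis (2020). Minimax Estimation of Conditional Moment Models. arXiv:2006.07201.

Hall, P. and J. Horowitz (2005). Nonparametric Methods for Inference in the Presence of Instrumental Variables. *Annals of Statistics* **33**.

Hoffmann, M. and M. Reiss (2008). Nonlinear Estimation for Linear Inverse Problems with Error in the Operator. *Annals of Statistics* **36**.

Horowitz, J. and S. Lee (2007). Nonparametric Instrumental Variables Estimation of a Quantile Regression Model. *Econometrica* **75**.

Horowitz, J. and E. Mammen (2007). Rate-Optimal Estimation for a General Class of Nonparametric Regression Models with Unknown Link Functions. *Annals of Statistics* **35**.

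Juditsky, A., O. Lepski and A. Tsybakov (2009). Nonparametric Estimation of Composite Functions. *Annals of Statistics* **37**.

Kim, J., D. Meunier, A. Gretton, T. Suzuki and Z. Li (2025). Optimality and Adaptivity of Deep Neural Features for Instrumental Variable Regression. arXiv:2501.04898.

Klemelä, J. and E. Mammen (2010). Empirical Risk Minimization in Inverse Problems. *Annals of Statistics* **38**.

Kohler, M. and S. Langer (2021). On the Rate of Convergence of Fully Connected Deep Neural Network Regression Estimates. *Annals of Statistics* **49**.

Meunier, D., Z. Li, T. Christensen and A. Gretton (2024). Nonparametric Instrumental Regression via Kernel Methods is Minimax Optimal. arXiv:2411.19653.

Meza, I. and R. Singh (2021). Nested Nonparametric Instrumental Variable Regression. arXiv:2112.14249.

Nemirovsky, A. and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

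Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric Minimax Rates. *Electronic Journal of Statistics* **3**.

Schmidt-Hieber, J. (2020). Nonparametric Regression Using Deep Neural Networks with ReLU Activation Function. *Annals of Statistics* **48**.

Stone, C. (1985). Additive Regression and Other Nonparametric Models. *Annals of Statistics* **13**.

Tropp, J. (2015). An Introduction to Matrix Concentration Inequalities. *Foundations and Trends in Machine Learning* **8**.

Van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yatracos, Y. (1985). Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy. *Annals of Statistics* **13**.

---

# Supplementary Material

## Facts About Function Spaces and Sieves

**Wavelets.** We use tensor products of the bases of Cohen, Daubechies and Vial (1993), regular enough that $\|\cdot\|_{H^s}$ is equivalent to the Sobolev norm for $0\le s\le N$. The norms of $H^s$ and $H^{-s}$ are dual. Block $0$ is the coarsest scaling space, with a basis that includes the constant function. In dimension $t$, block $j$ has $\asymp2^{jt}$ elements and satisfies $\sum_\psi|\psi|\le C2^{jt/2}$ and $\|\Delta_ju\|_\infty\le C\|u\|_\infty$. For large $j$ it contains at least $c2^{jt}$ elements with pairwise disjoint supports of volume at most $C2^{-jt}$.

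**Smoothing.** For $\lambda\ge1$, let $F^\lambda$ be the convolution of $F$, at bandwidth $1/\lambda$, with a fixed smooth kernel. The kernel is supported in the unit ball, has integral one, and has vanishing moments of orders $1,\dots,S$. If $\|F\|_{C^\alpha}\le M$ and $1<\alpha<S$, Taylor's formula gives

$$\|D^i(F-F^\lambda)\|_\infty\le C\lambda^{i-\alpha}\ \ (i=0,1),\qquad \|D^iF^\lambda\|_\infty\le C\lambda^{(i-\alpha)_+}\ \ (0\le i\le S). \tag{9}$$

**Entropy.** We call a tuple $(F_1,\dots,F_q)$ a *network*. A quantity can be *fixed to accuracy $\delta$ at cost $Q$* if the networks can be partitioned into $\exp(CQ)$ cells, on each of which the quantity varies by at most $C\delta$ in sup-norm.

For $\delta\le1$, the restriction of $F_\ell$ to a fixed cube can be fixed at cost $\delta^{-d_\ell/\alpha_\ell}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). All components are Lipschitz. Hence $G_\ell$ can be fixed at cost $\delta^{-\kappa_\ell}$ and $h_q$ at cost $\delta^{-\kappa}$, where

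$$\kappa_\ell=\max_{\ell'\prec\ell}d_{\ell'}/\alpha_{\ell'},\qquad\kappa=\max_\ell d_\ell/\alpha_\ell.$$

## Metric Entropy: Proof of Theorem 3.1

**Step 1: the smoothed network.** For $B\ge1$ put

$$\mu_\ell=B^{1/(S-\alpha_\ell)},\qquad\sigma=B^{-\underline\alpha/(S-\underline\alpha)}.$$

Then $\mu_\ell^{-\alpha_\ell}\le\sigma$. By (4), also $\sigma\mu_\ell\le1$.

Replace every $F_\ell$ by $\bar F_\ell=F_\ell^{\mu_\ell}$, and let $\bar h_\ell$ and $\bar G_\ell$ be the resulting values. With $b=B^{1/(S-1)}$, (9) gives $\|D^i\bar F_\ell\|_\infty\le Cb^{i-1}$ for $1\le i\le S$.

This property is preserved by composition. A term of the chain rule for an $i$th derivative contains an outer derivative of some order $t$, and $t$ inner derivatives whose orders sum to $i$. It is therefore at most $Cb^{t-1}b^{i-t}$. Hence $\|\bar h_q\|_{H^S}\le CB$.

Let $e_\ell=h_\ell-\bar h_\ell$. By (9) and the Lipschitz property, $\|e_\ell\|_\infty\le C\sigma$. Taking $B=\mu^{S-\underline\alpha}$ and using (5) proves part (1).

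**Step 2: reduction of part (2).** It suffices to obtain diameter $C\epsilon$, since $\epsilon$ can then be replaced by $\epsilon/C$. Write $\Lambda=\Lambda(a)$. Its definition and $S>\overline\alpha$ give

$$0\le\Lambda\underline\alpha-a,\qquad D_\ell\le\Lambda\alpha_\ell-a,\qquad\kappa S\le\Lambda S-a. \tag{10}$$

If $\epsilon\le\mu^{-S}$, fix $h_q$ to accuracy $\epsilon$. The cost is $\epsilon^{-\kappa}\le\epsilon^{a/S-\Lambda}\le\mu^{-a}\epsilon^{-\Lambda}$, as required.

Otherwise $\mu>1$ and $\epsilon=\mu^{-x}$ with $\underline\alpha\le x\le S$. Take $B=\epsilon\mu^S$. By (5), any two networks satisfy

$$\|h_q-h_q'\|_{(\mu)}\le\|e_q-e'_q\|_\infty+C\epsilon.$$

So it is enough to fix every $e_\ell$ to accuracy $\epsilon$ at cost $\mu^{\Lambda x-a}$.

Each cost below is a power of $\mu$ whose exponent is affine in $x$. It can therefore be compared with $\Lambda x-a$ at the endpoints of its range. For example,

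$$\sigma/\epsilon=\mu^{S(x-\underline\alpha)/(S-\underline\alpha)}\ge1.$$

The exponent of $(\sigma/\epsilon)^\kappa$ is $0$ at $x=\underline\alpha$ and $\kappa S$ at $x=S$. By (10), this cost is affordable.

**Step 3: induction over the nodes.** Suppose the errors of the parents of $\ell$ have been fixed. Drop the index $\ell$ from $F,\bar F,G,\alpha$, and let $e=G-\bar G$. Then $|e|\le C\sigma$, $e$ is fixed to accuracy $\epsilon$, and

$$e_\ell=F(G)-\bar F(G-e).$$

Below, $F$ is fixed on a cube that contains a unit neighborhood of all possible values of $G$ and $\bar G$. To compare two networks in one cell, we change $F$, then $G$, then $e$.

*Case $x\le\alpha$.* Here $\mu_\ell\ge\mu$, so $\|F-\bar F\|_\infty\le C\epsilon$. Up to $C\epsilon$, the function $e_\ell$ therefore equals

$$F(G)-F(G-e)=\int_0^1\nabla F(G-te)'e\,dt. \tag{11}$$

Let $\lambda=(\sigma/\epsilon)^{1/(\alpha-1)}$. Fix $F$ to accuracy $\lambda^{-\alpha}$. This fixes $\nabla F^\lambda$, and by (9) also $\nabla F$, to accuracy $\lambda^{1-\alpha}=\epsilon/\sigma$. So changing $F$ changes (11) by at most $C\epsilon$.

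Fix $G$ to accuracy $\delta=\min\{1/\lambda,\epsilon/\sigma\}$. Changing $G$ changes (11) by at most $C\sigma\delta^{\min\{\alpha-1,1\}}\le C\epsilon$. Finally, (11) is Lipschitz in $e$.

The cost is of order at most $\lambda^{D_\ell}+(\sigma/\epsilon)^\kappa$. The exponent of $\lambda^{D_\ell}$ is $0$ at $x=\underline\alpha$. At $x=\alpha$ it is

$$D_\ell\,\frac{S(\alpha-\underline\alpha)}{(S-\underline\alpha)(\alpha-1)}\le D_\ell,$$

by (4). By (10), the cost is affordable on $[\underline\alpha,\alpha]$.

*Case $x>\alpha$.* Fix $F$, and hence $\bar F$, to accuracy $\epsilon$. Write

$$e_\ell=(F-\bar F)(G)+\{\bar F(G)-\bar F(G-e)\}.$$

This expression is Lipschitz in $e$. By (9) and $\sigma\mu_\ell\le1$, its gradient in $G$ is at most

$$C\big(\mu_\ell^{1-\alpha}+\sigma\mu_\ell^{(2-\alpha)_+}\big)\le C(\mu_\ell^{1-\alpha}+\sigma).$$

So it suffices to fix $G$ to accuracy $\min\{\epsilon\mu_\ell^{\alpha-1},\epsilon/\sigma\}$. The cost is at most

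$$\epsilon^{-d_\ell/\alpha}+(\epsilon\mu_\ell^{\alpha-1})^{-\kappa_\ell}+(\sigma/\epsilon)^\kappa.$$

At $x=\alpha$ we have $\mu_\ell=\mu$, and the first two exponents are $d_\ell$ and $\kappa_\ell$. Both are at most $D_\ell$. At $x=S$ we have $\mu_\ell=1$, and both exponents are at most $\kappa S$. By (10), the cost is affordable on $[\alpha,S]$.

Intersecting the finitely many partitions completes the proof. *Q.E.D.*

## Convergence Rates: Proofs of Theorems

### Proof of Theorems 4.1(1) and 4.2(1)

Condition on the earlier stages and suppose $\|\tilde h-h_0\|\le R$, so that $h_0\in\mathcal H_R$. Fix one frequency $\mu$ of the current stage. Write $m(h)=T(h_0-h)$.

**Step 1: the population criterion.** In the known case let $[u,v]=\langle u,v\rangle_{(\mu)}$. In the unknown case let

$$A=\sum_{j\le\bar j}\omega_j\Delta_j,\qquad[u,v]=\mu^{2\varsigma}\langle ATu,Tv\rangle.$$

Put $[u]=[u,u]^{1/2}$. We claim that

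$$[u]\le C\|u\|_{(\mu)},\qquad\|u\|_{(\mu)}\le C([u]+\|u\|/L). \tag{12}$$

Only the unknown case needs proof. Minimizing coefficient by coefficient gives

$$\|u\|_{(\mu)}^2=\inf_{u_0+u_1=u}\big\{\mu^{2\varsigma}\|u_0\|_{H^{-\varsigma}}^2+\mu^{-2S}\|u_1\|^2_{H^S}\big\},$$

$$\mu^{2\varsigma}\sum_{j\ge0}\omega_j\|\Delta_jg\|^2=\inf_{g_0+g_1=g}\big\{\mu^{2\varsigma}\|g_0\|^2+\mu^{-2S}\|g_1\|^2_{H^{S+\varsigma}}\big\}.$$

The maps $T$ and $T^-$ carry decompositions of one kind to the other. So the two quantities are comparable when $g=Tu$. The terms with $j>\bar j$ contribute at most $\mu^{2\varsigma}2^{-2\bar j\varsigma}\|Tu\|_{H^\varsigma}^2\le C\|u\|^2/L^2$. This proves (12). Since $0\le A\le I$, we also have $\|ATu\|\le C\mu^{-\varsigma}\|u\|$.

**Step 2: the sampling error.** Define

$$\zeta=\max_{h,h'\in\mathcal N_\mu}\Big|\widehat E_K[g_{h'-h}\,\rho(Z,h)]-[h'-h,h_0-h]\Big|.$$

Put $\eta_1=\mu^\varsigma\sqrt{K/n_1}$. In the unknown case also put $\eta_2=\mu^{2\varsigma}\sqrt{JK}/n_1$, where $J\asymp(L^{1/\varsigma}\mu)^{d_x}$ is the number of wavelets in (7).

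By Theorem 3.1(2), $K\le C\mu^{-a}\epsilon^{-\Lambda(a)}$. Here we use that $\mu^{-a}\epsilon^{-\Lambda(a)}\ge1$ when $\epsilon\le\mu^{-\underline\alpha}$. Taking $a=2\varsigma$ and $a=4\varsigma+d_x$ gives

$$\frac{\eta_1^2}{R^2}\le L^C\Big(\frac{n^{-r_1}}R\Big)^{2+\Lambda(2\varsigma)},\qquad\frac{\eta_2^2}{R^2}\le L^C\Big(\frac{n^{-r_2}}R\Big)^{2+\Lambda(4\varsigma+d_x)}.$$

If the power of $L$ in $R_n$ is large enough, then $\eta_1\le R/L^5$, and in the unknown case $\eta_2\le R/L^5$. In particular $K\le n_1$ and $KL/n_1\le R^2$ for large $n$.

Assumption 2.3 gives $E[g^2\rho^2]\le C\|g\|^2$. In the known case, Lemma A.2(1) thus gives $E\zeta\le CR\eta_1$.

In the unknown case let $v=h'-h$, so that $\|v\|\le2R$ and $|v|\le2M$. The mean of $g_v$ is $\mu^{2\varsigma}ATv$. By Step 1 and Lemma A.2(3),

$$E\max_v\|g_v\|\le C\Big(\mu^\varsigma R+\mu^{2\varsigma}R\sqrt{J/n_1}+\mu^{2\varsigma}\sqrt{K/n_1}\Big).$$

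Apply Lemma A.2(1) conditionally on the first subsample. This yields

$$E\max_{h,h'}\big|\widehat E_K[g_v\rho(Z,h)]-\langle g_v,m(h)\rangle\big|\le C(R\eta_1+R\eta_2+\eta_1^2).$$

The remaining difference is

$$\langle g_v,m(h)\rangle-[v,h_0-h]=\mu^{2\varsigma}(E_{n_1}-E)\big[v(W)\,(Am(h))(X)\big].$$

Here $\|Am(h)\|\le CR\mu^{-\varsigma}$ and $\|Am(h)\|_\infty\le C(\bar j+1)\le CL$. By Lemma A.2(2), the expected maximum of this difference is at most $C(R\eta_1+L\eta_1^2)$.

In both cases $E\zeta\le CR^2/L^5$. Hence $\zeta\le R^2/L^2$ with probability at least $1-C/L^3$.

**Step 3: contraction.** Let $h^*\in\mathcal N_\mu$ satisfy $\|h^*-h_0\|_{(\mu)}\le\epsilon$. By (12), the sample criterion at $h^*$ is at most $CR\epsilon+\zeta$. At $\hat h_\mu$ it is at least

$$[h^*-\hat h_\mu,h_0-\hat h_\mu]-\zeta\ge[h_0-\hat h_\mu]^2-CR\epsilon-\zeta.$$

On the event of Step 2, (12) therefore gives $\|\hat h_\mu-h_0\|_{(\mu)}\le CR/L$.

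There are at most $CL$ frequencies. By (5) and Theorem 3.1(1), the omitted blocks of $h_0$ have total squared norm at most $C\epsilon^2$. The new center thus has squared error at most $CR^2/L\le R^2/4$ for large $n$.

There are at most $CL^2$ pairs of a stage and a frequency. So all stages succeed with probability at least $1-C/L$, uniformly over $\mathcal P$. *Q.E.D.*

### Proof of Theorem 4.1(2)

Fix $\ell$, write $\alpha=\alpha_\ell$ and $D=D_\ell$, and take the hypercube of Lemma A.1.

We use Assouad's argument in the following form. Let $\theta$ be uniform on $\{0,1\}^k$. Suppose that, for each $i$, the Kullback–Leibler (KL) divergence between the laws of the data given $\theta_i=1$ and given $\theta_i=0$ is at most $1/2$. By Pinsker's inequality, every guess of $\theta_i$ errs with probability at least $1/4$. Hence at least $k/8$ guesses are wrong with probability at least $1/7$. Apply this to the guesses obtained by rounding $\langle\tilde h_n-h^\circ,\phi_i\rangle/\delta$. By Bessel's inequality, with probability at least $1/7$,

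$$\|\tilde h_n-h_\theta\|^2\ge k\delta^2/32\ge c\mu^{-2\alpha}.$$

Let $\nu(X)=E[(h_\theta-h^\circ)(W)\mid X]$, so that $|\nu|\le C\mu^{-\alpha}$. Given $(W,X)$, let $Y-h^\circ(W)$ have law

$$\{1+\nu(X)\chi(y)\}\,\Gamma(dy),$$

where $\Gamma$ is uniform on $\{-1,1\}$ and $\chi(y)=y$. Then (1) holds with $h_0=h_\theta$, and $|Y|\le2$.

Changing $\theta_i$ changes $\nu$ by $\delta T\phi_i/f_X$. The divergence is therefore at most

$$Cn\delta^2\|T\phi_i\|^2\le Cn\mu^{-2\alpha-2\varsigma-D}.$$

Take $\mu$ to be a large multiple of $n^{1/(2\alpha+2\varsigma+D)}$, with $\ell$ the node that attains $r_1$. *Q.E.D.*

### Proof of Theorem 4.2(2)

We keep the hypercube and the law of $Y$ from the previous proof, and randomize the design. Assumption 2.2 implies $D\le d$, so $k\le C\mu^d$. By duality, Lemma A.1(3) gives

$$\Big(\sum_i\langle u,\phi_i\rangle^2\Big)^{1/2}\le C\mu^{-s}\|u\|_{H^s},\qquad|s|\le N. \tag{13}$$

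Thus the projection $\Pi$ on the span of the $\phi_i$ is bounded on these spaces, uniformly in $\mu$.

**Step 1: the designs.** In each high block $j$ of the basis for $X$, choose two disjoint families $\mathcal A_j$ and $\mathcal B_j$. Each consists of $J_j\asymp2^{jd_x}$ wavelets with disjoint supports, where $J_j$ is a power of two.

Since $d_x\ge d$, there is a fixed $j_0$ such that $J_{j+j_0}$ is at least the size of block $j$ for $W$, for all $j$. To each nonconstant $\psi$ in that block assign

$$\tilde\psi=J_{j+j_0}^{-1/2}\sum_{\psi'\in\mathcal A_{j+j_0}}\pm\psi',$$

with signs taken from distinct rows of a Hadamard matrix. The $\tilde\psi$ are orthonormal and uniformly bounded. Put

$$T_0u=\sum_j2^{-j\varsigma}\sum_\psi\langle u,\psi\rangle\tilde\psi.$$

The kernel of $T_0$ is bounded by $C\sum_j2^{j(d/2-\varsigma)}<\infty$. The kernel of $T_0\Pi$ is also bounded, because the $\phi_i$ have disjoint supports and $\|\phi_i\|_\infty\|\phi_i\|_{L^1}\le C$.

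Choose $j_1$ with $2^{j_1}\asymp\mu$ and $J\equiv J_{j_1}\ge C_1k$, for a large constant $C_1$. Write $\mathcal B_{j_1}=\{\psi_1,\dots,\psi_J\}$. For independent uniform signs $\xi_{ib}$, define $g_i=J^{-1/2}\sum_b\xi_{ib}\psi_b$ and

$$T_\xi u=\int u+c_1T_0(I-\Pi)u+c_1\mu^{-\varsigma}\sum_i\langle u,\phi_i\rangle g_i. \tag{14}$$

The kernel of the last term is at most $Cc_1\mu^{-\varsigma}\sqrt k\le Cc_1$. For a small constant $c_1$, the kernel of $T_\xi$ therefore lies in $[1/2,3/2]$. All nonconstant factors integrate to zero, so this kernel is a density for $(W,X)$ with uniform marginals.

**Step 2: the link condition.** With probability tending to one, all singular values of the matrix $(\xi_{ib}/\sqrt J)$ lie in $[1/2,2]$ (Vershynin, 2018, Theorem 4.6.1). On this event, (13) gives $\|T_\xi u\|_{H^s}\le C\|u\|_{H^{s-\varsigma}}$ for $0\le s\le S+\varsigma$.

The three terms of (14) use disjoint sets of wavelets, so we can invert them separately. The integral of $g=T_\xi u$ gives $\int u$. Its coefficients on the $\tilde\psi$, multiplied by $2^{j\varsigma}/c_1$, give $(I-\Pi)u-\int u$. Least squares on its coefficients in $\mathcal B_{j_1}$ gives the vector $(\langle u,\phi_i\rangle)_i$.

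For arbitrary $g$, this last step produces a vector of length at most $C\mu^{\varsigma-s}\|g\|_{H^s}$. By Lemma A.1(3), the resulting left inverse is bounded from $H^s$ to $H^{s-\varsigma}$. So Assumption 2.4(ii) holds with a constant independent of $n$.

**Step 3: the divergence.** By (14), $\nu=c_1\mu^{-\varsigma}\delta\sum_i\theta_ig_i$. Fix $i$, and reveal $\theta_{i'}$ and $\xi_{i'b}$ for all $i'\ne i$. This can only increase the divergence. The law of the $(W,X)$ observations does not depend on $\theta_i$, and the law of the $X$ observations does not depend on $\xi$.

Given the $X$ observations, the data in different supports of the $\psi_b$ are independent. Observations outside these supports carry no information about $\theta_i$. Consider one support, containing $n_b$ observations. Put $s=\xi_{ib}$ and $\tau=c_1\mu^{-\varsigma}J^{-1/2}\psi_b$, so that $|\tau|\le C\mu^{-\varsigma}$.

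The sign enters the conditional density of $W$ through the term $s\tau(X)\phi_i(w)$. Let $P_\pm$ be the two joint densities of the $W$ observations in this support, and let $\bar s$ be the posterior mean of $s$ given them. Squared Hellinger distance is subadditive over products, so

$$E[\bar s^2\mid X_1,\dots,X_n]=\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int(\sqrt{P_+}-\sqrt{P_-})^2\le Cn_b\mu^{-2\varsigma}.$$

Let $\nu^\circ$ be the value of $\nu$ when $\theta_i=0$. It does not involve $s$. Given $s$, the likelihood ratio of $\theta_i=1$ to $\theta_i=0$ for one outcome is $1+s\delta\tau\chi/(1+\nu^\circ\chi)$. Under $\theta_i=0$, the product of two such ratios for observation $t$, with signs $s$ and $s'$, has mean $1+ss'y_t$, where $0\le y_t\le C\delta^2\mu^{-2\varsigma}\le1$.

Put $y=\sum_ty_t$, and let $s,s'$ be independent posterior draws. The KL divergence is at most the logarithm of the second moment of the likelihood ratio. For the outcomes in this support, conditionally on the $(W,X)$ observations, it is thus at most

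$$\log Ee^{ss'y}=\log(\cosh y+\bar s^2\sinh y)\le y^2/2+\bar s^2y.$$

Summing over the supports and taking expectations bounds the total divergence by

$$C\delta^2\mu^{-4\varsigma}\sum_bEn_b^2\le C\mu^{-2\alpha-4\varsigma-D}\big(n+n^2\mu^{-d_x}\big).$$

This is at most $1/2$ when $\mu$ is a large multiple of

$$\max\big\{n^{1/(2\alpha+2\varsigma+D)},\ n^{2/(2\alpha+4\varsigma+D+d_x)}\big\}.$$

Assouad's argument gives an error of at least $c\mu^{-\alpha}$ with average probability at least $1/7$. Discarding the designs outside the event of Step 2 costs $o(1)$. Choosing the node that attains $r$ proves (L). *Q.E.D.*

## Convergence Rates: Proofs of Lemmas

### Proof of Lemma A.1

Let $\iota$ be a smooth compactly supported function equal to the identity on $[-2,2]$. A node *copies* an argument by applying $\iota$ to it. All components used below have Hölder norms bounded independently of $\mu$, so they are admissible when $M$ is large. Unused components are zero. We may change $\mu$ by a bounded factor and relabel coordinates. Write $\alpha=\alpha_\ell$.

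For part (3) it suffices to treat $s=\pm N$, by Hölder's inequality applied to the coefficients.

*Case $D_\ell=d_\ell$.* Let $t=d_\ell$ and let $\mu$ be an integer. By Assumption 2.2, we can copy $t$ coordinates to the arguments of $\ell$, and copy the value of $\ell$ to the output. Take a nonzero $\beta_0\in C_c^\infty((0,1)^t)$, put $\beta=\partial_1^N\beta_0$, and set

$$F_\ell(y)=\mu^{-\alpha}\sum_{z\in\{0,\dots,\mu-1\}^t}\theta_z\,\beta(\mu y-z).$$

Let $h^\circ=0$, and let the $\phi_z$ be the normalized bumps. Parts (1) and (2), and part (3) for $s=N$, are immediate.

Moreover, $\sum c_z\phi_z=\partial_1^NU$, where $\|U\|\le C\mu^{-N}|c|$ and $U$ vanishes near $w_1\in\{0,1\}$. Integration by parts and duality give (3) for $s=-N$.

*Case $D_\ell=d_{\ell'}/\alpha_{\ell'}$ with $\ell'\prec\ell$.* Let $t=d_{\ell'}$ and $\lambda=\lceil\mu^{1/\alpha_{\ell'}}\rceil$. Increase $\mu$ to the next multiple of $2\pi\lambda$. Since $\alpha_{\ell'}>1$, the ratio $\mu/\lambda$ grows as a positive power of $\mu$.

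Copy $t$ coordinates to $\ell'$, copy the value of $\ell'$ to an argument of $\ell$, and copy the value of $\ell$ to the output. These routes do not overlap, because the graph is acyclic. Take a nonzero $\beta\in C_c^\infty((0,1)^t)$ with $|\beta|\le1$ that is odd under $y_1\mapsto1-y_1$. Set

$$F_{\ell'}(y)=\iota(y_1)+\mu^{-1}\sum_{z\in\{0,\dots,\lambda-1\}^t}\theta_z\,\beta(\lambda y-z),$$

and let $F_\ell$ be $\mu^{-\alpha}\sin(\mu\,\cdot)$ applied to the copied argument. The $C^{\alpha_{\ell'}}$ norm of $F_{\ell'}$ is bounded, because $\lambda^{\alpha_{\ell'}}\le C\mu$.

Let $\Xi=e^{\mathrm i\beta}-1$, and let $w$ stand for its first $t$ coordinates. The bumps have disjoint supports, so the output is

$$\mu^{-\alpha}\sin(\mu w_1)+\mu^{-\alpha}\sum_z\theta_z\,\mathrm{Im}\{e^{\mathrm i\mu w_1}\Xi(\lambda w-z)\}.$$

Take the first term as $h^\circ$. The $k=\lambda^t$ functions $\mathrm{Im}\{\cdots\}$ are translates of one another, and each is odd about the center of its cell in the direction $w_1$. By the Riemann–Lebesgue lemma, each has squared norm $k^{-1}\{\frac12\int|\Xi|^2+o(1)\}$. Normalizing them gives the $\phi_z$, and parts (1) and (2).

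For part (3), write $\sum c_z\phi_z=\mathrm{Im}(e^{\mathrm i\mu w_1}U)$, where $\|D^iU\|\le C_i\lambda^i|c|$ for every $i$. The case $s=N$ follows from $\lambda\le\mu$.

For $s=-N$, choose a fixed $N'$ with $(\lambda/\mu)^{N'}\le C\mu^{-N}$. Let $\pi$ be the Taylor polynomial of $(1+x)^{-N}$ of degree $N'-1$, and let $\mathcal D=\partial_1/(\mathrm i\mu)$. Then

$$\partial_1^N\big\{(\mathrm i\mu)^{-N}e^{\mathrm i\mu w_1}\pi(\mathcal D)U\big\}=e^{\mathrm i\mu w_1}(1+\mathcal D)^N\pi(\mathcal D)U.$$

The polynomial $(1+x)^N\pi(x)-1$ is divisible by $x^{N'}$. So the right side differs from $e^{\mathrm i\mu w_1}U$ by at most $C\mu^{-N}|c|$ in $L^2$. The left side has $H^{-N}$ norm at most $C\mu^{-N}|c|$, by integration by parts as before. *Q.E.D.*

### Proof of Lemma A.2

(1) Each group average has variance at most $v^2=2\sigma^2K/n_1$. If a median errs by more than $tv$, so do at least $\lceil K/2\rceil$ group averages. By Chebyshev's inequality and a union bound, this happens for some $\phi$ with probability at most $4^Kt^{-2\lceil K/2\rceil}\le16/t^2$ for $t\ge4$. Integrating gives the bound $8v$.

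(2) This follows from Bernstein's inequality and a union bound.

(3) By symmetrization, it suffices to bound $E\max|n_1^{-1}\sum_t\varepsilon_t\phi(Z_t)\Psi(X_t)|$, with independent standard normal $\varepsilon_t$. Given the data, each norm has mean at most $(CJE_{n_1}\phi^2/n_1)^{1/2}$. It is Lipschitz in $\varepsilon$ with constant $b(\hat\lambda/n_1)^{1/2}$, where $\hat\lambda$ is the largest eigenvalue of $E_{n_1}\Psi\Psi'$. By Gaussian concentration, the conditional expected maximum is at most

$$C\big(J\max E_{n_1}\phi^2/n_1\big)^{1/2}+Cb\big(K\hat\lambda/n_1\big)^{1/2}.$$

Part (2), applied to $\phi^2$, gives $E\max E_{n_1}\phi^2\le C(\sigma^2+b^2K/n_1)$. Since $|\Psi|^2\le CJ$ and $E\Psi\Psi'\le C_0I$, the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives $E\hat\lambda\le C\{1+J\log(2J)/n_1\}$. Jensen's inequality completes the proof. *Q.E.D.*

## Application: Proof of Proposition 5.1

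By Condition 5.1(ii) and Taylor's formula,

$$\|m(h)-T(h_0-h)\|_\infty\le C\|h-h_0\|^2. \tag{15}$$

**Starting value.** Let $\delta=n^{-1/(2+\kappa)}$, and take a sup-norm $\delta$-net of $\mathcal H$ with log-cardinality at most $C\delta^{-\kappa}$. Let $\Psi$ list the wavelets up to a block $j$ with $2^{jd_x}\asymp1/\delta$. On the spare subsample, let $\tilde h$ minimize $|E_{n_1}[\rho(Z,h)\Psi(X)]|$ over the net.

Let $\zeta_0$ be the largest sampling error of these vectors. Then

$$\|m(\tilde h)\|_{H^{-1}}\le C(\delta+\zeta_0+2^{-j}).$$

By Lemma A.2(3), $E\zeta_0$ is bounded by a negative power of $n$. By Condition 5.1(iii), there is thus $\eta_0>0$ such that $\|\tilde h-h_0\|\le n^{-\eta_0}$ with probability tending to one, uniformly over $\mathcal P$.

**Iteration.** Run the stages from this $\tilde h$ and $R=n^{-\eta_0}$, with $R_n=n^{-r+2/p}$. In (7), replace $v(W)$ by

$$b^{-1}\mathcal K\big((Y-h^\dagger(W))/b\big)\,v(W).$$

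Here $b=n^{-1/p}$, $h^\dagger$ is a fixed point of $\mathcal H_R$, and $\mathcal K$ is a bounded, compactly supported kernel of order $p$.

The mean of $g_v$ is now $\mu^{2\varsigma}AT'v$, where the kernels of $T'$ and $T$ differ by at most $C(b^p+|h^\dagger(w)-h_0(w)|)$. By the Cauchy–Schwarz inequality, $\|(T'-T)v\|\le CR^2$. Since $\varsigma<\underline\alpha$, for large $n$,

$$\mu^\varsigma R\le L^2R^{1-\varsigma/\underline\alpha}\le L^{-5}.$$

Together with (15), this gives $\|AT'v\|+\|Am(h)\|\le CR\mu^{-\varsigma}$ and

$$\big|\mu^{2\varsigma}\langle AT'v,m(h)\rangle-[v,h_0-h]\big|\le C\mu^\varsigma R^3\le CR^2/L^5.$$

The kernel weight multiplies the stochastic bounds in Step 2 of the upper bound proof by at most $C/b$. Therefore

$$E\zeta\le Cn^{1/p}(R\eta_1+R\eta_2+L\eta_1^2)+CR^2/L^5.$$

For $R\ge R_n$ we have $\eta_1,\eta_2\le L^Cn^{-2/p}R$. So $E\zeta\le CR^2/L^5$, and Step 3 of that proof gives part (1).

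**Lower bound.** In the proof of Theorem 4.2(2), change only $\Gamma$ and $\chi$. Let $\Gamma$ have $\gamma$-quantile zero and a smooth compactly supported density equal to a constant $c_2>0$ on $[-2M,2M]$. Let $\chi$ be smooth, bounded and zero on that interval, with

$$\int_0^\infty\chi\,d\Gamma=c_2=-\int_{-\infty}^0\chi\,d\Gamma.$$

For every $h\in\mathcal H$,

$$\Pr(Y\le h(W)\mid W,X)=\gamma+c_2\{(h-h^\circ)(W)-\nu(X)\}.$$

Hence $m(h)=c_2T_\xi(h_\theta-h)$. So (8) holds with $h_0=h_\theta$, and Condition 5.1(i)(ii) holds with $T=c_2T_\xi$ on the event of Step 2 of that proof. The divergence bound used only that $\chi$ is bounded and has mean zero.

It remains to check Condition 5.1(iii). Fix $s\in(\varsigma,\underline\alpha)$. By Theorem 3.1(1), $u=h_0-h$ is bounded in $H^s$. Interpolation and the link condition give $\|Tu\|\ge c\|u\|^{1+\varsigma/s}$. For small $\|u\|$, choose $j$ with $2^{-j\varsigma}\asymp\|u\|$. Keeping the blocks up to $j$, and using (15) and $\|Tu\|_{H^\varsigma}\le C\|u\|$, we obtain

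$$\|m(h)\|_{H^{-1}}\ge2^{-j}\big(c\|u\|^{1+\varsigma/s}-C\|u\|^2\big)\ge c\|u\|^{1+\varsigma/s+1/\varsigma}.$$

In our family $m(h)$ is linear in $u$. The bound therefore extends by scaling to all $h\in\mathcal H$, with uniform constants. This proves part (2).

For a general distribution satisfying Condition 5.1(i)(ii), the same local bound holds. If $h_0$ is identified, compactness of $\mathcal H$ and continuity of $m$ extend it to all of $\mathcal H$, as claimed in Section 5. *Q.E.D.*
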